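\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf Tail maximal dependence in bivariate time series:\\[2pt]
a sharp Gaussian bound for monotone filters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
We determine how much tail dependence can build up when each of two time series is a nondecreasing function, of arbitrary memory, of its own innovations. Suppose that each innovation is independent of the joint past, and that the conditional copula of every innovation pair lies below an extreme-value copula whose spectral measure $H$ satisfies $\int\sqrt{w(1-w)}\,H(\mathrm{d}w)\le\rho$, where $0<\rho<1$. We prove that the copula of the two series is then everywhere at most twice the Gaussian copula with correlation $\rho$. Neither the factor $2$ nor the correlation $\rho$ can be lowered. In particular, if the maximal tail probability of the innovations is at most $u^{\tau}$ at every level $u\in(0,1]$, where $1<\tau<2$, then the tail order of maximal dependence of the series is at least $2/(1+\sqrt{\tau(2-\tau)})$. A stationary series attains this value.
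\end{quote}

\section{Introduction}

The risk of simultaneous large losses is encoded in the behaviour of a copula $C$ near the origin. It is traditionally read off the diagonal $C(u,u)$. Furman, Su and Zitikis \cite{FSZ} showed that the diagonal can miss most of this risk, and they replaced it by the maximal tail probability
\[
\Pi_C^*(u)=\max_{x\in[u^2,1]}C(x,u^2/x),\qquad 0<u\le 1 .
\]
The decay rates of the two functions are the tail order of \textit{diagonal} dependence (TODD) and the tail order of \textit{maximal} dependence (TOMD):
\begin{equation}\label{orders}
\kappa(C)=\liminf_{u\downarrow0}\frac{\log C(u,u)}{\log u},\qquad
\kappa^*(C)=\liminf_{u\downarrow0}\frac{\log \Pi_C^*(u)}{\log u}.
\end{equation}
Under the customary assumption of regular variation, these are the usual exponents. We always have $1\le\kappa^*(C)\le\min\{2,\kappa(C)\}$, and smaller orders mean stronger dependence.

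For the Gaussian copula $G_\rho$ with correlation $\rho\in(0,1)$, there is a constant $c_\rho>0$ such that
\begin{equation}\label{gauss}
\Pi^*_{G_\rho}(u)=G_\rho(u,u)\sim c_\rho\,u^{2/(1+\rho)}\big(\log(1/u)\big)^{-\rho/(1+\rho)}\quad\text{when}\quad u\downarrow0 .
\end{equation}
The equality holds for every $u$ and is due to Furman et al.\ \cite[Theorem 1]{FKSZ}. For the asymptotic formula, see Ledford and Tawn \cite{LT}. Maximal dependence for copulas with a non-degenerate tail copula, whose TOMD is $1$, has been studied by Koike et al.\ \cite{KKH,KHT}.

Sun, Yang and Zitikis proposed an estimator of the TOMD for independent and identically distributed (iid) pairs \cite{SYZ20}, and then turned to time series \cite{SYZ22}, since that is the form in which financial data arrive. Their passage from the first setting to the second raises a basic question. In a dynamic model, a copula is specified for the \textit{innovations}. The copula of the observed series is produced by the dynamics, and there is rarely a formula for it. What does the maximal tail dependence of the innovations guarantee about that of the series?

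We answer this question when each series is a nondecreasing function of its own innovations and each innovation is independent of the joint past. Let $1<\tau<2$, and suppose that the conditional copulas of the innovation pairs satisfy $\Pi^*(u)\le u^\tau$ for all $u\in(0,1]$. We prove that the copula $D$ of the two series obeys
\begin{equation}\label{intro}
D(u,v)\le 2\,G_\rho(u,v)\quad\text{for all }u,v\in[0,1],\qquad\text{where}\quad\rho=\sqrt{\tau(2-\tau)} .
\end{equation}
Hence $\kappa^*(D)\ge 2/(1+\rho)$. There is a stationary series that attains both the power and the logarithmic factor in \eqref{gauss}. For instance, innovations with $\Pi^*(u)=u^{1.8}$ can generate a series with TOMD $1.25$, but with no smaller TOMD.

Bound \eqref{intro} is a case of our main result, Theorem~\ref{thm:main}, which covers innovations dominated by arbitrary extreme-value copulas. In that generality the factor $2$ is optimal. The correlation is optimal for each extreme-value copula separately.

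Earlier results on joint tails of such series use a particular noise or a particular recursion. Borell's inequality \cite{Borell} gives a Gaussian bound with factor $1$ when the innovations are themselves Gaussian, and Bai and Duker \cite{BD} study extremes of functions of Gaussian processes. Damek and Mentemeier \cite{DM} find joint tail rates for diagonal stochastic recursions. For general noise, the Gaussian bounds of Mossel \cite{Mossel} require small influences and carry an additive error, which eventually swamps a tail probability. Hypercontractivity \cite{AG} gives pure power bounds, provided that the hypercontractive exponents of the noise are known. The endpoint $\tau=2$ corresponds to Lehmann's theorem \cite{Lehmann} that monotone functions of independent pairs preserve negative quadrant dependence. We know of no earlier bound that transfers the TOMD from innovations to series.

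\begin{note}
Our proof builds on several known ideas. The Gaussian copula was used as a test function by Mossel and Neeman \cite{MN}, and in an induction over coordinates by De et al.\ \cite{DMN}. Comparisons with a constant multiple of the normal tail are classical for Rademacher sums \cite{Pinelis,BGH}. Peyre \cite{Peyre} passed to the largest law compatible with a bound on joint probabilities in order to compare mixing coefficients. Nourdin et al.\ \cite{NPY} showed that nonincreasing Poisson functionals satisfy a hypercontractive inequality. The main new step here is Lemma~\ref{lem:key}.
\end{note}

In Section~\ref{sec:setting} we describe the models and identify which feature of the innovations matters. In Section~\ref{sec:main} we state the Gaussian bound and its sharpness, and give examples. Section~\ref{sec:end} is a summary. The proofs are in Appendix~\ref{app}.

\section{Monotone filters, their tail orders, and majorants}\label{sec:setting}

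\subsection{Monotone filters}

We standardize the innovations to have uniform margins. Thus, by \textit{innovations} we mean pairs $(U_i,V_i)$, $i\in\mathbb Z$, adapted to a filtration $(\mathcal F_i)$, such that the conditional distribution function of $(U_i,V_i)$ given $\mathcal F_{i-1}$ is almost surely a copula, denoted by $C_i$. Each of the sequences $\mathbf U=(U_i)$ and $\mathbf V=(V_i)$ is then iid uniform, but the copula $C_i$ may change with time and may depend on the past. When all $C_i$ equal one fixed copula, the pairs are iid.

A \textit{monotone output} is a pair
\[
X=\mathsf f(\mathbf U),\qquad Y=\mathsf g(\mathbf V),
\]
where the filters $\mathsf f,\mathsf g:[0,1]^{\mathbb Z}\to[-\infty,\infty]$ are Borel and nondecreasing in the coordinatewise order. The output has \textit{finite memory} if it involves only finitely many innovations. It is \textit{causal} if it involves only those with $i\le0$. With iid innovation pairs, shifting the filters in time gives a strictly stationary series whose value at time $0$ is $(X,Y)$. Whenever we refer to the copula $D$ of an output, we assume that $X$ and $Y$ are almost surely finite and have continuous distribution functions.

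Linear processes with nonnegative coefficients are monotone outputs, and so are their cumulative sums and running minima. Example~\ref{ex:garch} treats GARCH models. Models in which the innovations of one series enter the other series are not covered.

\subsection{Tail orders of outputs}

The following elementary theorem explains the form of our assumptions.

\begin{theorem}\label{thm:elem}
Let the innovation pairs be iid with copula $C$.
\begin{enumerate}
\item[\rm(1)] Every monotone output with finite memory satisfies $\kappa^*(D)\ge\kappa^*(C)$.
\item[\rm(2)] If $C$ is exchangeable, then the output $(U_0U_{-1},V_0V_{-1})$ has $\kappa(D)=\kappa^*(C)$.
\item[\rm(3)] For every $q\in(0,1)$, some causal monotone output has $\kappa^*(D)\le\log\Pi_C^*(q)/\log q$.
\end{enumerate}
\end{theorem}

By part (2), dependence that is hidden off the diagonal can reach the diagonal after only two periods. Consider the copula $\min\{u,v,(u^2+v^2)/2\}$ of Fredricks and Nelsen \cite{FN}. Its diagonal is $u^2$, as under independence. Its TOMD is $4/3$, because it is at most $(uv)^{2/3}$ and equals $v$ when $v=u^2/2$. Hence the two-period output has TODD $4/3$.

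By part (3), a filter with infinite memory can move dependence from any fixed level $q$ into the tail. We must therefore control $\Pi_C^*$ at all levels, and we use the condition
\begin{equation}\label{global}
\Pi_C^*(u)\le u^{\tau}\quad\text{for all}\quad u\in(0,1].
\end{equation}
Equivalently, $C(u,v)\le(uv)^{\tau/2}$ on the unit square. The largest admissible exponent is
\[
\tau(C)=\inf_{0<u<1}\frac{\log\Pi_C^*(u)}{\log u}\in[1,\kappa^*(C)].
\]
It equals the TOMD whenever $\Pi_C^*(u)=\ell^*(u)u^{\kappa^*(C)}$ with $\ell^*\le1$. This includes the setting of \cite{SYZ20}, where there is no slowly varying factor.

\subsection{Extreme-value majorants}

Extreme-value copulas are in one-to-one correspondence with the measures $H$ on $[0,1]$ that satisfy $\int w\,H(\mathrm dw)=\int(1-w)\,H(\mathrm dw)=1$, via the formula (see \cite{GS})
\[
C_H(e^{-x},e^{-y})=\exp\Big\{-\int\max\{wx,(1-w)y\}\,H(\mathrm dw)\Big\},\qquad x,y\ge0 .
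\]
We call
\[
\varrho(H)=\int\sqrt{w(1-w)}\,H(\mathrm dw)
\]
the \textit{affinity} of $C_H$, since it is the Hellinger affinity of the probability measures $w\,H(\mathrm dw)$ and $(1-w)H(\mathrm dw)$. It is $0$ for independence, $1$ for comonotonicity, and strictly in between otherwise. Let $\mathcal C_\rho$ be the class of all copulas $C$ such that $C\le C_H$ pointwise for some $H$ with $\varrho(H)\le\rho$.

These classes arise from condition \eqref{global} because, for $\tau\in[1,2]$, there is a largest copula satisfying it, and this copula is of the extreme-value type. Indeed, the measure $H_\tau=\delta_{\tau/2}+\delta_{1-\tau/2}$ gives
\begin{equation}\label{envelope}
C_{H_\tau}(u,v)=\min\big\{u,v,(uv)^{\tau/2}\big\},\qquad\varrho(H_\tau)=\sqrt{\tau(2-\tau)} .
\end{equation}

\section{The Gaussian bound}\label{sec:main}

\subsection{The bound and its sharpness}

\begin{theorem}\label{thm:main}
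Let $0<\rho<1$, and let $C_i\in\mathcal C_\rho$ almost surely for every $i\in\mathbb Z$. Then every monotone output satisfies
\begin{equation}\label{main}
\PP(X\le x,\,Y\le y)\le 2\,G_\rho\big(\PP(X\le x),\PP(Y\le y)\big)\quad\text{for all}\quad x,y\in\mathbb R .
\end{equation}
\end{theorem}

The theorem needs no stationarity, mixing or moment conditions, and a single innovation may have an arbitrarily large influence on the output. Since the bound is multiplicative, it is informative at every depth in the lower tail.

\begin{theorem}\label{thm:sharp}
Let $0<\rho<1$.
\begin{enumerate}
\item[\rm(1)] The factor $2$ in Theorem~\ref{thm:main} cannot be replaced by a smaller number, even for iid innovation pairs.
\item[\rm(2)] Let the innovation pairs be iid with any extreme-value copula of affinity $\rho$. Then $G_\rho$ is a uniform limit of copulas of causal monotone outputs with finite memory.
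\item[\rm(3)] For the innovations of part {\rm(2)}, there is a single causal monotone output such that
\begin{equation}\label{twosided}
\tfrac1{32}\,G_\rho(u,u)\le D(u,u)\le\Pi_D^*(u)\le2\,G_\rho(u,u)\quad\text{for all}\quad u\in(0,1].
\end{equation}
\end{enumerate}
\end{theorem}

Thus, for iid extreme-value innovations of affinity $\rho$, the supremum of $D(u,v)$ over all monotone outputs lies between $G_\rho(u,v)$ and $2G_\rho(u,v)$ at every point of the unit square. By \eqref{gauss}, the smallest TOMD and the smallest TODD of an output are both equal to $2/(1+\rho)$.

\subsection{The worst-case TOMD}

Every copula satisfying \eqref{global} lies below the copula in \eqref{envelope}. Theorems~\ref{thm:main} and~\ref{thm:sharp}(3), together with \eqref{gauss}, therefore give the answer to our question.

\begin{theorem}\label{thm:tomd}
Let $1<\tau<2$ and $\rho=\sqrt{\tau(2-\tau)}$. If every $C_i$ almost surely satisfies condition \eqref{global}, then the copula of every monotone output satisfies $D\le2G_\rho$ and
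\begin{equation}\label{transfer}
\kappa(D)\ge\kappa^*(D)\ge\frac{2}{1+\sqrt{\tau(2-\tau)}} .
\end{equation}
For iid innovation pairs with the copula $C_{H_\tau}$, whose maximal tail probability is exactly $u^\tau$, there is a causal monotone output for which \eqref{twosided} holds and both inequalities in \eqref{transfer} are equalities.
\end{theorem}

Inequality \eqref{transfer} is trivial for $\tau=1$ and extends to $\tau=2$ by taking a limit. Combining it with Theorem~\ref{thm:elem}(3), we see that for iid innovation pairs with an \textit{arbitrary} copula $C$,
\[
\frac{2}{1+\sqrt{\tau(C)(2-\tau(C))}}\le\inf_D\kappa^*(D)\le\tau(C),
\]
where the infimum is over all monotone outputs.

\begin{note}
The factor $2$ is optimal over the class $\mathcal C_\rho$. For the smaller class defined by \eqref{global}, our results only place the best factor in $[1,2]$. Monotonicity cannot be dropped: countermonotone innovations satisfy \eqref{global} with $\tau=2$, and yet $U_0=1-V_0$.
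\end{note}

\subsection{Three examples}

\begin{example}\label{ex:mo}
The Marshall--Olkin copula $C_{a,b}(u,v)=\min\{u^{1-a}v,uv^{1-b}\}$, with $a,b\in(0,1]$ and $ab<1$, has
\[
H=(1-a)\delta_1+(1-b)\delta_0+(a+b)\delta_{a/(a+b)},\qquad\varrho(H)=\sqrt{ab} .
\]
B\"ucher and Staud \cite{BS} proved that $\sqrt{ab}$ is also its maximal correlation. The TODD and the TOMD of this copula \cite{FSZ}, and the smallest TOMD of a monotone output, are respectively
\[
2-\min\{a,b\},\qquad 2-\frac{2ab}{a+b},\qquad\frac{2}{1+\sqrt{ab}} .
\]
For $a=1/9$ and $b=1$, they equal $17/9$, $1.8$ and $1.5$.
\end{example}

\begin{example}
Let $\gamma_0,\gamma_1>0$ and $\gamma^*=\gamma_0+\gamma_1$. The generalized Clayton copula satisfies
\[
u^{\gamma_1/\gamma^*}\big(u^{-1/\gamma^*}+v^{-1/\gamma_0}-1\big)^{-\gamma_0}\le u^{\gamma_1/\gamma^*}\min\{u^{\gamma_0/\gamma^*},v\}=C_{\gamma_0/\gamma^*,1}(u,v),
\]
and so it belongs to $\mathcal C_\rho$ with $\rho=\sqrt{\gamma_0/\gamma^*}$. The parameter pairs $(0.1,0.8)$, $(0.4,0.8)$ and $(0.4,0.2)$ used in \cite{SYZ22} give the TOMDs $1.8$, $1.5$ and $1.2$. When these copulas drive monotone filters, the outputs have TOMDs of at least $1.5$, $1.26$ and $1.10$, respectively.
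\end{example}

\begin{example}\label{ex:garch}
Let $(\varepsilon_i,\varepsilon_i')$ be iid pairs with continuous margins. Let $X_i=\sigma_i\varepsilon_i$ be a causal stationary GARCH(1,1) process, so that
\[
\sigma_0^2=\omega\sum_{k\ge0}\prod_{j=1}^k(\alpha\varepsilon_{-j}^2+\beta),\qquad\omega>0,\quad\alpha,\beta\ge0 .
\]
Let $Y_i$ be another such process, driven by $(\varepsilon_i')$. Then $\min\{X_0,0\}$ is nondecreasing in $\varepsilon_0$ and in each $-|\varepsilon_{-j}|$, $j\ge1$, and similarly for $Y_0$. Suppose that the copulas of $(\varepsilon_0,\varepsilon_0')$ and of $(-|\varepsilon_0|,-|\varepsilon_0'|)$ both belong to $\mathcal C_\rho$. Since Theorem~\ref{thm:main} allows $C_i$ to vary with $i$, bound \eqref{main} holds for $(X_0,Y_0)$ at all loss levels $x,y<0$, whatever the GARCH parameters are.
\end{example}

\section{Conclusion}\label{sec:end}

With iid innovation pairs, monotone filters of finite memory cannot lower the TOMD, although they can lower the TODD. Filters of infinite memory can lower both. When the maximal tail probability of the innovations is bounded by a power at all levels, Theorem~\ref{thm:tomd} gives the exact worst-case order. When the innovations have an extreme-value copula, the worst-case joint probabilities are Gaussian up to a factor of $2$ at every pair of thresholds. Information about one innovation pair thus bounds the joint losses of all monotone outputs at once, without any knowledge of the filters.

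\appendix

\section{Technicalities}\label{app}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $a\wedge b=\min\{a,b\}$. We fix $\rho\in(0,1)$ and put $G=G_\rho$ and $\sigma=\sqrt{1-\rho^2}$. Let $Z_1$ and $Z_0$ be independent standard normal variables, and let $Z_2=\rho Z_1+\sigma Z_0$. For $u=\Phi(x)$ and $v=\Phi(y)$,
\[
G(u,v)=\PP(Z_1\le x,Z_2\le y),\qquad\partial_1G(u,v)=\Phi\big((y-\rho x)/\sigma\big),
\]
and symmetrically for $\partial_2G$. Hence $G$ is concave in each argument, and each partial derivative is nondecreasing in the other argument.

\subsection{Two martingales, and the proof of Theorem~\ref{thm:elem}}\label{app:mart}

Fix a monotone output and $x,y\in\mathbb R$, and define
\[
M_i=\PP(X\le x\mid\mathcal F_i),\qquad N_i=\PP(Y\le y\mid\mathcal F_i).
\]
Each $U_j$ is uniform and independent of $\mathcal F_{j-1}$, so $(U_j)_{j>i}$ is an iid sequence independent of $\mathcal F_i$. Therefore $M_i$ is obtained from $\one\{\mathsf f(\mathbf U)\le x\}$ by integrating out the coordinates $j>i$. In particular, $M_i=\PP(X\le x\mid U_j,\,j\le i)$. The same applies to $N_i$, and we obtain two properties:
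\begin{enumerate}
\item[(P1)] $M_i=f_i(U_i)$ and $N_i=g_i(V_i)$, where $f_i,g_i:[0,1]\to[0,1]$ are $\mathcal F_{i-1}$-measurable nonincreasing functions with $\int_0^1f_i=M_{i-1}$ and $\int_0^1g_i=N_{i-1}$.
\item[(P2)] Almost surely, $(M_i,N_i)$ tends to $(\one\{X\le x\},\one\{Y\le y\})$ when $i\to\infty$, and to $(\PP(X\le x),\PP(Y\le y))$ when $i\to-\infty$.
\end{enumerate}
Property (P2) follows from martingale convergence and Kolmogorov's zero-one law, applied to $\mathbf U$ and $\mathbf V$ separately.

\begin{proof}[Proof of Theorem~\ref{thm:elem}]
(1) Let $0<r<s<\kappa^*(C)/2$. There is $K<\infty$ such that $C(u,v)\le K(uv)^s$ for all $u,v$. For nonincreasing $f,g:[0,1]\to[0,1]$, Markov's inequality gives $\PP(f(U_0)^r>a)\le1\wedge(a^{-1/r}\int f)$, and likewise for $g$. Hence
\begin{align*}
\E\big[f(U_0)^rg(V_0)^r\big]
&=\int_0^\infty\!\!\int_0^\infty C\big(\PP(f(U_0)^r>a),\PP(g(V_0)^r>b)\big)\dd a\dd b\\
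&\le K'\Big(\int f\int g\Big)^r,
\end{align*}
where $K'=Ks^2/(s-r)^2$. By (P1), $\E[(M_iN_i)^r]\le K'\,\E[(M_{i-1}N_{i-1})^r]$. If the output involves $n$ consecutive innovations, then $n$ applications of this bound give $D(u,v)\le(K')^n(uv)^r$. Thus $\kappa^*(D)\ge2r$, and we let $r\uparrow\kappa^*(C)/2$.

(2) Choose $a,b\in(0,1]$ with $ab=u^2$ and $C(a,b)=\Pi_C^*(u)$. On the event
\[
\{U_0\le a,\ V_0\le b,\ U_{-1}\le b,\ V_{-1}\le a\},
\]
both products are at most $u^2$. By exchangeability, this event has probability $\Pi_C^*(u)^2$. Hence $D(z,z)\ge\Pi_C^*(u)^2$ for $z=\PP(U_0U_{-1}\le u^2)=u^2(1-2\log u)$. Since $\log z\sim2\log u$, we get $\kappa(D)\le\kappa^*(C)$. Part (1) gives the reverse inequality.

(3) Choose $a,b\in(0,1]$ with $ab=q^2$ and $C(a,b)=\Pi_C^*(q)$. If $a=1$ or $b=1$, the asserted bound is $2$, which every copula satisfies. Otherwise, let $L$ be the largest $k\ge0$ such that $U_{-1},\dots,U_{-k}\le a$, and define $L'$ in the same way from $\mathbf V$ and $b$. The output $(U_0-L,V_0-L')$ is monotone and has continuous margins. Its copula satisfies
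\[
D(a^k,b^k)=\PP(L\ge k,\,L'\ge k)=C(a,b)^k .
\]
Hence $\Pi_D^*(q^k)\ge\Pi_C^*(q)^k$ for all $k\ge1$, which proves the claim.
\end{proof}

To prove Theorem~\ref{thm:main}, we shall show that $J(M_i,N_i)$ is a supermartingale, where
\[
J(u,v)=\min\{u,\,v,\,2G(u,v)\}.
\]
The first two entries of the minimum give martingales. Hence we only need to understand $G$ in the region where $2G(u,v)\le u\wedge v$.

\subsection{A one-dimensional inequality}

For $m>0$ and $r\in\mathbb R$, let
\[
k_m(r)=\frac{\phi(r-m)}{\phi(m)}=e^{mr-r^2/2},\qquad\psi(m)=\frac{\Phi(m)-1/2}{\phi(m)} .
\]
The function $\psi$ is an increasing bijection of $(0,\infty)$. It satisfies $\psi'=1+m\psi$ and $\psi(m)\le me^{m^2/2}$.

\begin{lemma}\label{lem:one}
Let $m>0$, and let $h:[0,\infty)\to[0,\infty)$ be continuous and such that $\int_r^\infty h\le\psi(m)h(r)$ for all $r\ge0$. Then $\int_0^\infty h(r)\big(k_m(r)-1\big)\dd r\ge0$.
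\end{lemma}

\begin{proof}
Put $\lambda=1/\psi(m)$ and $c=\lambda-m$. We first show that
\begin{equation}\label{expo}
\lambda\int_0^\infty e^{-\lambda r}k_m(r)\dd r\ge1 .
\end{equation}
The integral equals $\Phi(-c)/\phi(c)$, so \eqref{expo} says that $\Delta(m):=\Phi(-c)-\phi(c)\psi(m)\ge0$. When $m\downarrow0$, we have $c\to\infty$ and thus $\Delta(m)\to0$. Moreover, $-c'=\lambda^2+m\lambda+1$ and $1-c\psi=m\psi$. Therefore
\[
\Delta'(m)=\phi(c)\big(-c'(1-c\psi)-\psi'\big)=\phi(c)\big(m\lambda+m^2-1\big).
\]
This is positive because $m\lambda\ge e^{-m^2/2}\ge1-m^2/2$, and \eqref{expo} follows.

Now let $\bar h(r)=\int_r^\infty h$. By assumption, $e^{\lambda r}\bar h(r)$ is nonincreasing. The derivative $k_m'$ is positive on $(0,m)$ and negative on $(m,\infty)$. Using $k_m(0)=1$ and Fubini's theorem, we obtain
\[
\int_0^\infty h\,(k_m-1)\dd r=\int_0^\infty\bar h\,k_m'\dd r\ge e^{\lambda m}\bar h(m)\int_0^\infty e^{-\lambda r}k_m'(r)\dd r .
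\]
Integration by parts and \eqref{expo} show that the last integral is nonnegative.
\end{proof}

\subsection{A quadratic bound for the Gaussian copula}

Define
\[
Q(a,b)=ab-\frac\rho2\,(a^2+b^2).
\]
The Hessian of $G$, with increments measured on the normal scale, is a positive multiple of this quadratic form. The next lemma shows that, in the region of interest, mixtures of the same form control \textit{downward} moves of every size, with no error term.

\begin{lemma}\label{lem:key}
Let $u=\Phi(x)$ and $v=\Phi(y)$, where $x,y\in\mathbb R$, and assume that $2G(u,v)\le u\wedge v$. Then there are a constant $c>0$ and continuous functions $A,B:(0,1)\to(0,\infty)$ with the following property. For all $s,t\ge0$, with $\xi=\Phi(x-s)$ and $\zeta=\Phi(y-t)$,
\begin{multline}\label{key}
G(\xi,\zeta)-G(u,v)-\partial_1G(u,v)(\xi-u)-\partial_2G(u,v)(\zeta-v)\\
\le c\int_0^1Q\big(s\wedge A(z),\,t\wedge B(z)\big)\dd z .
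\end{multline}
\end{lemma}

\begin{proof}
\textit{Step 1: using the assumption.} Let
\[
\eta(x)=\E[x-Z_1\mid Z_1\le x]=\int_0^\infty\frac{\Phi(x-a)}{\Phi(x)}\dd a .
\]
This function is nondecreasing because $\Phi$ is log-concave. Put $m=(\rho x-y)/\sigma$ and $\mu=\rho\,\eta(x)/\sigma$. We claim that
\begin{equation}\label{claim}
m>0\quad\text{and}\quad\psi(m)\ge\mu .
\end{equation}
Let $T$ have the law of $\rho(x-Z_1)/\sigma$ given $Z_1\le x$. Then $G(u,v)/u=\E\,\Phi(T-m)$. The survival function of $T$ is $h_0(r)=\Phi(x-\sigma r/\rho)/\Phi(x)$, and
\[
\int_r^\infty h_0=\frac\rho\sigma\,\eta(x-\sigma r/\rho)\,h_0(r)\le\mu\,h_0(r),
\]
with equality at $r=0$. Lemma~\ref{lem:one}, applied with $m_0=\psi^{-1}(\mu)$, gives
\[
\E\,\Phi(T-m_0)=\Phi(-m_0)+\phi(m_0)\int_0^\infty h_0\,k_{m_0}\dd r\ge\Phi(-m_0)+\phi(m_0)\psi(m_0)=\frac12 .
\]
By assumption, $\E\,\Phi(T-m)\le1/2$. Since $\Phi$ is strictly increasing, $m\ge m_0$, which proves \eqref{claim}.

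In particular, $y<\rho x$. By symmetry, $x<\rho y$. It follows that $x<0$ and $y<0$, so the functions
\[
p_1(a)=\frac{\phi(x-a)}{\phi(x)},\qquad p_2(b)=\frac{\phi(y-b)}{\phi(y)}
\]
decrease strictly from $1$ to $0$ on $[0,\infty)$.

\smallskip
\textit{Step 2: an integral representation.} Let $c$ be the density of $(Z_1,Z_2)$ at $(x,y)$, and let $c\,p(a,b)$ be the density at $(x-a,y-b)$. Factoring it into the marginal and conditional densities gives
\begin{equation}\label{factor}
p(a,b)=p_1(a)\,k_m\big((\rho a-b)/\sigma\big),
\end{equation}
and there is a symmetric formula involving $p_2$. All double integrals below are over $a,b\ge0$. In the coordinates $a=x-Z_1$ and $b=y-Z_2$, the event $\{Z_0\le-m\}$ is $\{b\ge\rho a\}$. Since $\partial_1G(u,v)=\Phi(-m)$, we have
\begin{align*}
\partial_1G(u,v)(u-\xi)&=c\iint p\,\one\{a<s,\ b\ge\rho a\},\\
\partial_2G(u,v)(v-\zeta)&=c\iint p\,\one\{b<t,\ a\ge\rho b\},\\
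G(u,v)-G(\xi,\zeta)&=c\iint p\,\one\{a<s\text{ or }b<t\}.
\end{align*}
Hence the left-hand side of \eqref{key} equals $c\iint p\chi$, where
\[
\chi(a,b)=\one\{a<s,\ b<t\}-\one\{a<s,\ b<\rho a\}-\one\{b<t,\ a<\rho b\}.
\]

\smallskip
\textit{Step 3: replacing the density.} Let $p_0(a,b)=p_1(a)\wedge p_2(b)$. We prove that
\begin{equation}\label{replace}
\iint(p-p_0)\chi\le0 .
\end{equation}
Split the quadrant into the wedge $\{\rho a\le b\le a/\rho\}$ and the two sectors $\{b<\rho a\}$ and $\{a<\rho b\}$.

On the wedge we have $\chi\ge0$. Since $k_m\le1$ on $(-\infty,0]$, formula \eqref{factor} and its symmetric version give $p\le p_0$ there. So the contribution of the wedge is nonpositive. Evaluating $p\le p_0$ on the two edges of the wedge, we also obtain
\begin{equation}\label{edges}
p_1(a)\le p_2(\rho a)\quad\text{and}\quad p_2(b)\le p_1(\rho b)\quad\text{for all}\quad a,b\ge0 .
\end{equation}

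On the sector $\{b<\rho a\}$ we have $\chi=-\one\{a<s,\ b\ge t\}$, and \eqref{edges} gives $p_0(a,b)=p_1(a)$. Substituting $r=(\rho a-b)/\sigma$ for $b$, we see that the contribution of this sector is
\begin{equation}\label{sector}
-\sigma\int_0^\infty h(r)\big(k_m(r)-1\big)\dd r,\quad\text{where}\quad h(r)=\int_{a_r}^sp_1(a)\dd a,\quad a_r=s\wedge\frac{t+\sigma r}\rho .
\end{equation}
Suppose that $a_r<s$. Under the probability density proportional to $p_1$ on $(a_r,\infty)$, the mean of $a-a_r$ is $\eta(x-a_r)\le\eta(x)$. Conditioning on $a<s$ can only lower this mean. Therefore, by \eqref{claim},
\[
\int_r^\infty h=\frac\rho\sigma\int_{a_r}^s(a-a_r)\,p_1(a)\dd a\le\mu\,h(r)\le\psi(m)h(r).
\]
If $a_r=s$, all these terms vanish. Lemma~\ref{lem:one} now shows that \eqref{sector} is nonpositive. The other sector is symmetric, and \eqref{replace} follows.

\smallskip
\textit{Step 4: decomposing into rectangles.} Let $A=p_1^{-1}$ and $B=p_2^{-1}$, so that
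\[
p_0(a,b)=\int_0^1\one\{a<A(z),\ b<B(z)\}\dd z .
\]
By \eqref{edges}, $\rho A(z)\le B(z)$ and $\rho B(z)\le A(z)$. Hence, inside $[0,A(z))\times[0,B(z))$, the three sets in the definition of $\chi$ are a rectangle and two triangles, with the areas
\[
(s\wedge A(z))(t\wedge B(z)),\qquad\frac\rho2\,(s\wedge A(z))^2,\qquad\frac\rho2\,(t\wedge B(z))^2 .
\]
Thus $\iint p_0\chi=\int_0^1Q(s\wedge A(z),t\wedge B(z))\dd z$. Together with \eqref{replace}, this proves \eqref{key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:copula}
The function $J$ is a copula.
\end{lemma}

\begin{proof}
The boundary conditions are clear, and $J$ is Lipschitz. It therefore suffices to show that, for each $v\in(0,1)$, the right derivative of $J$ in $v$ is nondecreasing in $u\in(0,1)$. This derivative is the smallest of the derivatives of those entries that attain the minimum.

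It equals $0$ when $u\le v\wedge2G(u,v)$. Such $u$ form an initial interval, because $G(u,v)/u$ is nonincreasing in $u$. For the remaining $u$, the derivative equals $1$ if $2G(u,v)>v$. If $2G(u,v)\le v$, then concavity gives $2\partial_2G(u,v)\le2G(u,v)/v\le1$, and the derivative equals $2\partial_2G(u,v)$. Since $G$ and $\partial_2G$ are nondecreasing in $u$, the claim follows.
\end{proof}

Given a spectral measure $H$, let $\nu$ be the image of $\mathrm dr\,H(\mathrm dw)$, $r>0$, under the map $(r,w)\mapsto(r/w,r/(1-w))\in(0,\infty]^2$. Both margins of $\nu$, restricted to $(0,\infty)$, are Lebesgue measure, and
\begin{equation}\label{exponent}
\nu\{(x',y'):x'\le x\text{ or }y'\le y\}=-\log C_H(e^{-x},e^{-y}),\qquad 0\le x,y<\infty .
\end{equation}
Let $\alpha,\beta\in L^2(0,\infty)$ be nonnegative, and set $\alpha(\infty)=\beta(\infty)=0$. The Cauchy--Schwarz inequality in $r$ gives
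\begin{equation}\label{cs}
\int\alpha(x)\beta(y)\dd\nu\le\int\sqrt w\,\|\alpha\|_2\,\sqrt{1-w}\,\|\beta\|_2\,H(\mathrm dw)=\varrho(H)\|\alpha\|_2\|\beta\|_2 .
\end{equation}
Consequently,
\begin{equation}\label{negative}
\int Q\big(\alpha(x),\beta(y)\big)\dd\nu\le0\quad\text{whenever}\quad\varrho(H)\le\rho .
\end{equation}

\begin{lemma}\label{lem:step}
Let $(U,V)$ follow a copula $C\in\mathcal C_\rho$, and let $f,g:[0,1]\to[0,1]$ be nonincreasing. Then
\[
\E\,J\big(f(U),g(V)\big)\le J\big(\E f(U),\E g(V)\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:copula} and Fubini's theorem,
\[
\E\,J\big(f(U),g(V)\big)=\int C\big(\PP(f(U)\ge a),\PP(g(V)\ge b)\big)\dd J(a,b).
\]
This expression is nondecreasing in $C$, so we may assume that $C=C_H$ with $\varrho(H)\le\rho$.

By approximation, we may also assume that the nondecreasing functions $F(x)=f(e^{-x})$ and $\widetilde F(y)=g(e^{-y})$ take values in $(0,1)$ and are constant on each of the intervals $(0,c_1],(c_1,c_2],\dots,(c_n,\infty]$, for some $0<c_1<\dots<c_n<\infty$. Let $\Gamma=\{c_1,\dots,c_n,\infty\}$. Let $\bar\nu$ be the image of $\nu$ under rounding both coordinates up to $\Gamma$, with the mass at $(\infty,\infty)$ discarded. This is a finite measure on $\Gamma^2$.

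Consider the Markov chain $(S_\theta,T_\theta)$ on $\Gamma^2$ that starts at $(\infty,\infty)$ and has the generator
\[
\mathcal L\Psi(x,y)=\int\big(\Psi(x\wedge x',y\wedge y')-\Psi(x,y)\big)\,\bar\nu(\mathrm dx',\mathrm dy').
\]
It is the coordinatewise running minimum of Poisson points arriving at the rate $\bar\nu$. By \eqref{exponent}, the pair $(S_1,T_1)$ has the law of $(-\log U,-\log V)$ rounded up to $\Gamma$.

For $\theta\in[0,1]$, define
\[
F_\theta(x)=\E\,F(x\wedge S_{1-\theta}),\qquad\widetilde F_\theta(y)=\E\,\widetilde F(y\wedge T_{1-\theta}).
\]
These functions are nondecreasing in $x$ and $y$, take values in $(0,1)$, and are smooth in $\theta$. They satisfy the backward equations $\partial_\theta F_\theta=-\mathcal LF_\theta$ and $\partial_\theta\widetilde F_\theta=-\mathcal L\widetilde F_\theta$. Put
\[
\Psi_\theta(x,y)=J\big(F_\theta(x),\widetilde F_\theta(y)\big),\qquad\Lambda(\theta)=\E\,\Psi_\theta(S_\theta,T_\theta).
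\]
The lemma states that $\Lambda(1)\le\Lambda(0)$. The state space is finite and $J$ is Lipschitz. Hence $\Lambda$ is Lipschitz, and for almost every $\theta\in(0,1)$ all the functions $\theta\mapsto\Psi_\theta(x,y)$ are differentiable and
\[
\Lambda'(\theta)=\E\big[(\partial_\theta+\mathcal L)\Psi_\theta(S_\theta,T_\theta)\big].
\]
It remains to show that $(\partial_\theta+\mathcal L)\Psi_\theta(x,y)\le0$ for every such $\theta$ and every state $(x,y)$.

Write $u=F_\theta(x)$ and $v=\widetilde F_\theta(y)$. Among the three functions whose minimum is $J$, choose one that attains the minimum at $(u,v)$, and call it $K$. Then $J\le K$ everywhere, with equality at $(u,v)$. Replacing $J$ by $K$ therefore leaves $\partial_\theta\Psi_\theta(x,y)$ unchanged and does not decrease $\mathcal L\Psi_\theta(x,y)$. By the backward equations,
\[
(\partial_\theta+\mathcal L)\Psi_\theta(x,y)\le\int\big(K(\xi,\zeta)-K(u,v)-\partial_1K(u,v)(\xi-u)-\partial_2K(u,v)(\zeta-v)\big)\dd\bar\nu,
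\]
where $\xi=F_\theta(x\wedge x')\in(0,u]$ and $\zeta=\widetilde F_\theta(y\wedge y')\in(0,v]$.

If $K$ is one of the two coordinate functions, the integrand vanishes. If $K=2G$, then $2G(u,v)\le u\wedge v$, and Lemma~\ref{lem:key} bounds the integral by
\[
2c\int_0^1\!\int Q\big(s(x')\wedge A(z),\,t(y')\wedge B(z)\big)\,\bar\nu(\mathrm dx',\mathrm dy')\dd z .
\]
Here $s(x')=\Phi^{-1}(u)-\Phi^{-1}(\xi)$ and $t(y')=\Phi^{-1}(v)-\Phi^{-1}(\zeta)$. Both functions vanish at $\infty$, so their compositions with the rounding map are bounded and vanish on $(c_n,\infty]$. By \eqref{negative}, the inner integral is nonpositive for every $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the martingales of Appendix~\ref{app:mart}. By (P1) and Lemma~\ref{lem:step}, applied conditionally on $\mathcal F_{i-1}$,
\[
\E\big[J(M_i,N_i)\mid\mathcal F_{i-1}\big]\le J(M_{i-1},N_{i-1}).
\]
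Hence $\E\,J(M_n,N_n)\le\E\,J(M_{-n},N_{-n})$ for every $n\ge1$. We let $n\to\infty$ and use (P2) and bounded convergence. Since $J(a,b)=ab$ for $a,b\in\{0,1\}$, we arrive at
\[
\PP(X\le x,\,Y\le y)\le J\big(\PP(X\le x),\PP(Y\le y)\big).
\]
As $J\le2G$, this proves \eqref{main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Part {\rm(1)}]
Take the output $(U_0,V_0)$ and the Marshall--Olkin copula $C_{\rho^2,1}$, whose affinity is $\rho$. For $v=u^{\rho^2}$, we have $C_{\rho^2,1}(u,v)=u$. Let $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, and let $u\downarrow0$. The expansion $-2\log\Phi(x)=x^2+O(\log|x|)$ gives $y^2=\rho^2x^2+O(\log|x|)$, and so $y-\rho x\to0$. Also, conditionally on $Z_1\le x$, the variable $x-Z_1$ tends to $0$ in probability. Therefore
\[
\frac{G(u,v)}{C_{\rho^2,1}(u,v)}=\PP\big(\sigma Z_0\le y-\rho x+\rho(x-Z_1)\mid Z_1\le x\big)\to\frac12 .\qedhere
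\]
\end{proof}

\begin{proof}[Part {\rm(2)}]
For $R>1$, let $\alpha(x)=(1\wedge x^{-1/2})\one\{x\le R\}$, so that $\|\alpha\|_2^2=1+\log R$. For $\epsilon>0$, the function $f(u)=\alpha(-\epsilon^{-1}\log u)$ is bounded and nondecreasing. When $\epsilon\downarrow0$, formula \eqref{exponent} and inclusion-exclusion give
\[
\epsilon^{-1}\PP(-\log U_0\le\epsilon x,\,-\log V_0\le\epsilon y)\to\nu\big((0,x]\times(0,y]\big).
\]
Integrating over the level sets of $\alpha$, we get $\epsilon^{-1}\E[f(U_0)f(V_0)]\to\int\alpha(x)\alpha(y)\dd\nu$. Furthermore, $\epsilon^{-1}\E[f(U_0)^2]\to\|\alpha\|_2^2$ and $\E f(U_0)=O(\epsilon)$. Hence the correlation of $f(U_0)$ and $f(V_0)$ tends to
\[
\rho_R=\frac1{1+\log R}\int\alpha(x)\alpha(y)\dd\nu .
\]
By \eqref{cs}, $\rho_R\le\rho$. For $0<w<1$, we keep only those $r$ for which both $r/w$ and $r/(1-w)$ lie in $[1,R]$, and obtain
\[
\int_0^\infty\alpha\Big(\frac rw\Big)\alpha\Big(\frac r{1-w}\Big)\dd r\ge\sqrt{w(1-w)}\,\log_+\frac{R\min\{w,1-w\}}{\max\{w,1-w\}} .
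\]
Fatou's lemma now shows that $\rho_R\to\rho$ when $R\to\infty$. So we can choose $f$ for which the correlation $\rho'$ of $f(U_0)$ and $f(V_0)$ is arbitrarily close to $\rho$.

The causal monotone outputs
\[
\Big(U_0+\sum_{j=1}^nf(U_{-j}),\ V_0+\sum_{j=1}^nf(V_{-j})\Big)
\]
have continuous margins. By the bivariate central limit theorem, their copulas converge uniformly to $G_{\rho'}$ when $n\to\infty$. Finally, $G_{\rho'}\to G_\rho$ uniformly when $\rho'\to\rho$.
\end{proof}

\begin{proof}[Part {\rm(3)}]
By part (2) and a time shift, for every $k\ge1$ there is a monotone output that involves only innovations with $i\le-1$ and whose copula at $(2^{-k},2^{-k})$ is at least $G(2^{-k},2^{-k})/2$. Let $E_k$ and $E_k'$ be the events that its first and second components, respectively, do not exceed their $2^{-k}$-quantiles.

Let $L=\sup\{k:E_k\text{ occurs}\}$, with $\sup\emptyset=0$, and define $L'$ in the same way from the events $E_k'$. Then $\PP(L\ge k)$ and $\PP(L'\ge k)$ are at most $2^{1-k}$, so $L$ and $L'$ are almost surely finite. The output
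\[
(X,Y)=(U_0-L,\,V_0-L')
\]
is causal and monotone, and it has continuous margins. Up to null sets, $\{X\le1-k\}=\{L\ge k\}$ and $\{Y\le1-k\}=\{L'\ge k\}$.

Given $u\in(0,1]$, choose $k\ge1$ with $2^{1-k}\le u<2^{2-k}$. Then
\[
D(u,u)\ge\PP(L\ge k,\,L'\ge k)\ge\PP(E_k\cap E_k')\ge\tfrac12\,G(u/4,u/4)\ge\tfrac1{32}\,G(u,u),
\]
where the last step uses the concavity of $G$ in each argument. The upper bound in \eqref{twosided} follows from Theorem~\ref{thm:main} and the equality in \eqref{gauss}.
\end{proof}

\begin{note}
The direct trivariate analogue of Theorem~\ref{thm:main} fails for every constant factor. Let $V$ and $W$ be independent and uniform, and let $U=\max\{V,W\}^2$. The copula of $(U,V,W)$ is of the extreme-value type, has the pairwise affinities $2^{-1/2}$, $2^{-1/2}$ and $0$, and takes the value $u$ at the point $(u,\sqrt u,\sqrt u)$. The normal vector with these correlations is $\big(Z_1,(Z_1+Z_0)/\sqrt2,(Z_1-Z_0)/\sqrt2\big)$. At the same point, its copula equals
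\[
u\,\PP\big(|Z_0|\le\sqrt2\,y-Z_1\mid Z_1\le x\big),\qquad x=\Phi^{-1}(u),\quad y=\Phi^{-1}(\sqrt u).
\]
By the two limits used in part (1), with $\rho=2^{-1/2}$, this is $o(u)$ when $u\downarrow0$.
\end{note}

\end{document}
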